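# Accelerating adaptive online learning in general norms by gradient projection

Claude

*Autonomous unpublished manuscript*

**Abstract**
Full-matrix adaptive methods become affordable when the matrix of gradient outer products is replaced by a sketch with $\tau\ll d$ rows. The regret bound of Wan and Zhang for Gaussian sketches requires data that are independent of the algorithm, and it contains a term that can grow like $T^{3/2}$. Later methods based on frequent directions avoid these defects, but they pay for the Euclidean distance of the gradients from a low-dimensional subspace. In this paper, we develop a method that keeps a single Gaussian sketch of the gradients, handles arbitrary convex losses chosen adaptively, and pays only for that distance in the dual norm of the problem. In Euclidean geometry it matches the bounds of frequent directions up to logarithmic factors. On the $\ell_1$ ball its approximation term can be smaller by a factor of nearly $\sqrt d$, and we give a regression problem on which the guarantee improves from order $\sqrt T$ to $O(\log T)$. The analysis rests on a dimension-free embedding theorem for Gaussian sketches of adaptively chosen vectors.

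**Keywords** Online learning · Adaptive methods · Random projection · Non-Euclidean geometry

## 1 Introduction

The full-matrix adaptive subgradient method ADA-FULL [7] preconditions its steps with the matrix $G_t=\sum_{s\le t}\mathbf g_s\mathbf g_s^\top$ of gradient outer products. This exploits correlated gradients, but takes $d^2$ memory. Wan and Zhang [23] proposed to keep only the Gaussian sketch $S_t=\sum_{s\le t}\mathbf r_s\mathbf g_s^\top\in\mathbb R^{\tau\times d}$, and called the resulting method ADA-GP. They left it unanalyzed, because $\mathbf g_t$ depends on $\mathbf r_1,\dots,\mathbf r_{t-1}$. Their theorems concern a variant, ADA-DP, which sketches the data vectors of losses $l(\boldsymbol\beta^\top\mathbf x_t)$, and they asked for a theory covering more general losses.

Subsequent work turned to the deterministic frequent directions (FD) sketch [8, 22, 25, 26]. FD has no dependence problem, and its error is governed by the spectral tail $\Omega_k=\sum_{i>k}\lambda_i(G_T)$. However, this tail is a Euclidean quantity. Suppose the domain is the $\ell_1$ ball, and the gradients are of low rank up to an error $\epsilon$ in each entry. The error changes each linearized loss by at most $\epsilon$, yet $\Omega_k$ can be of order $d\epsilon^2T$. This raises the question of whether a sketched method can pay only for the part of the error that matters on the domain.

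We show that the Gaussian sketch allows this. For a $2$-uniformly convex norm with constant $\kappa$, define

$$\Delta_k=\inf_{\dim E\le k}\ \sum_{t=1}^T\min_{\mathbf a\in E}\|\mathbf g_t-\mathbf a\|_*^2,\qquad V_T(\boldsymbol\beta)=\sum_{t=1}^T\langle\mathbf g_t,\boldsymbol\beta_t-\boldsymbol\beta\rangle^2, \tag{1}$$

where $E$ ranges over linear subspaces and $\boldsymbol\beta_t$ is the decision in round $t$. On a domain of radius $D$, the regret of our method ADA-GPM against every $\boldsymbol\beta$ has leading term

$$O\Big(\sqrt{k\log T\,\big(V_T(\boldsymbol\beta)+\kappa D^2\Delta_k\big)}\Big).$$

This holds with high probability, simultaneously for all $k\ge1$ up to order $\tau/(\kappa\log T)$. In the situation above, $\kappa=\log d$ and $\Delta_k=O(\epsilon^2T)$, so the factor $d$ disappears.

The main difficulty is the dependence that blocked the analysis of ADA-GP. We prove that a Gaussian sketch remains accurate against an adversary who sees all of its past randomness, as long as $\tau$ exceeds a constant times the information gain of the stream. By a separate argument, we also obtain an expected regret bound for the original ADA-GP in the low-rank case.

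## 2 Related work

**Sketched ADAGRAD** ADA-FULL has regret $O(D\operatorname{tr}(G_T^{1/2}))$ [7]. Let $X_t=\sum_{s\le t}\mathbf x_s\mathbf x_s^\top$. For data of rank $k$ and $\tau=\Omega((k+\log(T/\delta))/\epsilon^2)$, Theorem 1 of [23] bounds the regret of ADA-DP by a multiple of

$$\operatorname{tr}(X_T^{1/2})+\epsilon\sum_{t=1}^T\lambda_1(X_t)^{1/2}.$$

The second term is typically of order $\epsilon T^{3/2}$. Theorem 2 of [23] treats low effective rank at the cost of a further term linear in $T$.

FD [10] was brought into ADAGRAD in [22], and the guarantee was improved in [8]. The best bound we know in this line is $O(D\operatorname{tr}(G_T^{1/2})+D\sqrt{\Omega_k/(\tau-k)})$ for $k<\tau$. It is attained by FTSL, whose fast version takes $O(\tau d)$ time per round [25, 26].

**Second-order bounds** For exp-concave losses, the FD version of the online Newton step (ONS) [13] has regret $O(\tau\log T+D\sqrt{\tau\Omega_k/(\tau-k)})$ after tuning [18]; see also [24]. MetaGrad [21] bounds the regret in terms of $V_T$, and its FD version likewise pays for $\Omega_k$. Entrywise approximate rank has been studied for prediction with experts [9, 14], with bounds of order at least $\sqrt T$ and without this second-order structure.

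Our algorithm borrows two devices. The first is the master algorithm and surrogate loss of MetaGrad. The second is the lifting of the domain to a cone, which comes from Blackwell approachability [2] and has recently been used to avoid tuning learning rates [12, 27]. The potential used on the cone resembles that of the second-order perceptron [6].

**Random projection** For a fixed matrix, Gaussian embeddings in general norms are classical [11]. For adaptively chosen vectors, the closest results come from ensemble sampling, where sketches with order $d\log T$ rows are shown to track a Euclidean covariance [15, 17]. That size exceeds $d$, whereas ours does not involve $d$ explicitly.

Our proof extends the ridge regression identity of [3] and the self-normalized bound of [1] to non-quadratic regularizers. It combines them with a change of measure, in the spirit of the PAC-Bayesian treatment of lower tails in [19].

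## 3 Adaptive methods with gradient projection

This section presents the method and its guarantees. Proofs are in Appendix A.

### 3.1 Problem setting

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. We assume that $\frac\kappa2\|\cdot\|^2$ is $1$-strongly convex with respect to $\|\cdot\|$, for some $\kappa\ge1$. The Euclidean norm has $\kappa=1$. The $\ell_p$ and Schatten-$p$ norms with $1<p\le2$ have $\kappa=1/(p-1)$ [4].

For the $\ell_1$ ball or the simplex with $d\ge3$, we take $p=1+1/\log d$. Then $\kappa=\log d$, $\|\cdot\|\le\|\cdot\|_1$ and $\|\cdot\|_*\le e\|\cdot\|_\infty$. We call this choice the $\ell_1$ geometry.

The domain $\mathcal K$ is compact and convex, with $\|\boldsymbol\beta\|\le D$ on $\mathcal K$. In round $t$, the learner plays $\boldsymbol\beta_t\in\mathcal K$ and receives a subgradient $\mathbf g_t$ of a convex loss $f_t$ at $\boldsymbol\beta_t$, with $\|\mathbf g_t\|_*\le L$. It then draws a fresh vector $\mathbf r_t\sim\mathcal N(0,I_\tau/\tau)$. The values $D,L>0$ and $T\ge4$ are known.

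A quantity indexed by $t$ is called *predictable* if it is determined before $\mathbf r_t$ is drawn. The loss $f_t$ may be any predictable function, so the adversary may see the entire state of the learner. The regret satisfies

$$R_T(\boldsymbol\beta)=\sum_{t=1}^T\big(f_t(\boldsymbol\beta_t)-f_t(\boldsymbol\beta)\big)\ \le\ \widetilde R_T(\boldsymbol\beta):=\sum_{t=1}^T\langle\mathbf g_t,\boldsymbol\beta_t-\boldsymbol\beta\rangle .$$

For vectors $\mathbf h_1,\mathbf h_2,\dots$ and $\sigma>0$, define

$$Q_t(\mathbf v)=\sum_{s\le t}\langle\mathbf h_s,\mathbf v\rangle^2,\qquad q_t=\sup_{\mathbf v\ne0}\frac{\langle\mathbf h_t,\mathbf v\rangle^2}{\sigma\|\mathbf v\|^2+Q_{t-1}(\mathbf v)},\qquad \gamma_t(\sigma)=\sum_{s\le t}\log(1+q_s).$$

We call $\gamma_t(\sigma)$ the information gain. For the Euclidean norm it equals $\log\det(I+\sigma^{-1}\sum_{s\le t}\mathbf h_s\mathbf h_s^\top)$.

Our method works with one extra coordinate. We give $\mathbb R^{1+d}$ the norm $\|(a,\mathbf x)\|^2=a^2+\|\mathbf x\|^2$, for which the same $\kappa$ is valid. Let $\Gamma(\sigma)$ be the supremum of $\gamma_T(\sigma)$ over all sequences $\mathbf h_t=(b_t,-\mathbf g_t)$ with $|b_t|\le\|\mathbf g_t\|_*$. It depends only on the observed gradients. Note also that $\Delta_0=\sum_t\|\mathbf g_t\|_*^2$ in (1).

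### 3.2 The proposed ADA-GPM method

Write $\bar{\boldsymbol\beta}=(D,\boldsymbol\beta)$, and let $\mathcal C=\{a\bar{\boldsymbol\beta}:a\ge0,\ \boldsymbol\beta\in\mathcal K\}$. The method accesses the domain through the *mirror step*

$$W_\sigma(\boldsymbol\phi)=\operatorname*{argmax}_{\mathbf w\in\mathcal C}\big\{2\langle\boldsymbol\phi,\mathbf w\rangle-\kappa\sigma\|\mathbf w\|^2\big\}.$$

Let $J=\lceil\log_2(2T)\rceil$. We run $N=(J+1)^2$ experts, one for each pair $\sigma=2^iL^2$, $\eta=2^{-j}/(8LD)$ with $0\le i,j\le J$.

An expert that proposes $\mathbf u_t\in\mathcal K$ forms the vector $\mathbf h_t=(\langle\mathbf g_t,\mathbf u_t\rangle/D,-\mathbf g_t)$, so that $\langle\mathbf h_t,\bar{\boldsymbol\beta}\rangle=\langle\mathbf g_t,\mathbf u_t-\boldsymbol\beta\rangle$. It keeps a weighted sum $\boldsymbol\theta_t$ of these vectors and their sketch $Z_t=\sum_{s\le t}\mathbf r_s\mathbf h_s^\top$. Its next proposal comes from approximately maximizing

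$$F_t(\mathbf w)=2\langle\boldsymbol\theta_t,\mathbf w\rangle-\|Z_t\mathbf w\|_2^2-\kappa\sigma\|\mathbf w\|^2$$

over $\mathcal C$. Only the first column of $Z_t$ depends on the expert, so a single matrix $S_t$ serves all of them. Algorithm 1 gives the procedure, which we call ADA-GP with mirror steps (ADA-GPM).

> **Algorithm 1** ADA-GPM
>
> Set $S_0=0$. For each expert, set $\pi_1=1$, $\boldsymbol\theta_0=0$, $\mathbf s_0=0$, and pick any $\mathbf u_1\in\mathcal K$.
>
> **For** $t=1,\dots,T$:
>
> 1. Play $\boldsymbol\beta_t=\sum\pi_t\eta\,\mathbf u_t\big/\sum\pi_t\eta$, with sums over the experts, and receive $\mathbf g_t$.
> 2. Draw $\mathbf r_t$ and set $S_t=S_{t-1}+\mathbf r_t\mathbf g_t^\top$.
> 3. For each expert $(\sigma,\eta)$:
>    - Set $\nu_t=\eta\langle\mathbf g_t,\boldsymbol\beta_t-\mathbf u_t\rangle$ and $\pi_{t+1}=\pi_te^{\nu_t-\nu_t^2}$.
>    - Set $\boldsymbol\theta_t=\boldsymbol\theta_{t-1}+(1-2\nu_t)\mathbf h_t$.
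>    - Set $\mathbf s_t=\mathbf s_{t-1}+\mathbf r_t\langle\mathbf g_t,\mathbf u_t\rangle/D$, so that $Z_t=[\mathbf s_t,-S_t]$.
>    - Find $\mathbf y_t\in\mathbb R^\tau$ such that $\mathbf w_t=W_\sigma(\boldsymbol\theta_t-Z_t^\top\mathbf y_t)$ satisfies $\|\mathbf y_t-Z_t\mathbf w_t\|_2^2\le1/T$.
>    - Choose $\mathbf u_{t+1}\in\mathcal K$ such that $\mathbf w_t=a(D,\mathbf u_{t+1})$ for some $a\ge0$.

**Remark** Finding $\mathbf y_t$ is a convex problem in only $\tau$ dimensions. The function

$$\Lambda_t(\mathbf y)=\|\mathbf y\|_2^2+\max_{\mathbf w\in\mathcal C}\big\{2\langle\boldsymbol\theta_t-Z_t^\top\mathbf y,\mathbf w\rangle-\kappa\sigma\|\mathbf w\|^2\big\}$$

is strongly convex, with gradient $2(\mathbf y-Z_tW_\sigma(\boldsymbol\theta_t-Z_t^\top\mathbf y))$. The gradient has Lipschitz constant at most $2+4(\sum_s\|\mathbf r_s\|_2)^2$, and the minimizer has norm at most $\Lambda_t(0)^{1/2}\le3T$.

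Vaidya's cutting-plane method [20] reaches relative accuracy $\epsilon$ with $O(\tau\log(\tau/\epsilon))$ gradient evaluations and $O(\tau^3)$ further operations for each. Hence for $\tau\le\sqrt d$, a round takes $\widetilde O(\tau^2d)$ expected time plus $\widetilde O(\tau)$ mirror steps. The space is $O((\tau+\log^2T)d)$.

We treat mirror steps as exact. On the Euclidean ball they have a closed form. On the $\ell_1$ ball and the simplex they reduce to a search for one Lagrange multiplier, at cost $O(d)$ per trial.

Our main result is the following.

**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $0<\delta<1$ and $\tau\ge C(\kappa+\log(N/\delta))$. With probability at least $1-\delta$, ADA-GPM satisfies*

$$\widetilde R_T(\boldsymbol\beta)\le C\sqrt{\big(\Gamma(\sigma)+\log N\big)\big(V_T(\boldsymbol\beta)+\kappa\sigma D^2\big)}+CLD\big(\Gamma(\sigma)+\log N\big)$$

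*simultaneously for all $\boldsymbol\beta\in\mathcal K$ and all $\sigma\ge L^2$ with $\Gamma(\sigma)\le c\tau/\kappa$.*

Here $\log N=O(\log\log T)$. Choosing $\sigma$ in hindsight gives explicit bounds.

**Corollary 1** *There is an absolute constant $C'$ such that, on the event of Theorem 1, the following hold for all $\boldsymbol\beta\in\mathcal K$.*

*(i) For every $k\ge1$ with $\tau\ge C'\kappa k\log T$,*

$$\widetilde R_T(\boldsymbol\beta)=O\Big(\sqrt{kV_T(\boldsymbol\beta)\log T}+D\sqrt{\kappa k\Delta_k\log T}+LD(\kappa+k\log T)\Big).$$

*(ii) For the Euclidean norm, the middle term in (i) can be replaced by $D\sqrt{\Omega_k}$.*

*(iii) With no further condition on $\tau$,*

$$\widetilde R_T(\boldsymbol\beta)=O\big(D\sqrt{\kappa\Delta_0\log N}+LD(\kappa+\log N)\big).$$

*(iv) Suppose that $f_t(\boldsymbol\beta)\ge f_t(\boldsymbol\beta_t)+\langle\mathbf g_t,\boldsymbol\beta-\boldsymbol\beta_t\rangle+\alpha\langle\mathbf g_t,\boldsymbol\beta-\boldsymbol\beta_t\rangle^2$ for some $\alpha>0$ and all $t$, as is the case for exp-concave losses. Then (i) and (ii) hold for $R_T(\boldsymbol\beta)$, with the first term replaced by $\alpha^{-1}k\log T$.*

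**Remark** First, in contrast to Theorems 1 and 2 of [23], these bounds allow arbitrary adaptively chosen convex losses and contain no term of order $T$ or $T^{3/2}$. The method does not need to know $k$, $\alpha$ or the subspace.

Second, little is lost in Euclidean geometry. There $\sqrt{\Delta_0}\le\operatorname{tr}(G_T^{1/2})$, so (iii) recovers the bounds of ADA-FULL, ADA-DP and FTSL up to a factor $\sqrt{\log\log T}$ and an additive $O(LD\log\log T)$. A scalar step size also achieves this much. Parts (ii) and (iv), which use the sketch, match the FD versions of MetaGrad and ONS with a sketch that is larger by a logarithmic factor.

Third, the improvement over FD is part (i). In the $\ell_1$ geometry we always have $\Delta_k\le\Omega_k$, and the ratio $\Omega_k/\Delta_k$ can be of order $d$.

### 3.3 Random projection of dependent vectors

Theorem 1 rests on the following property of the sketch.

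**Theorem 2** *Consider any finite-dimensional space with a norm as in Sect. 3.1. Let $\mathbf h_1,\dots,\mathbf h_T$ be predictable and $Z_t=\sum_{s\le t}\mathbf r_s\mathbf h_s^\top$. Fix $\sigma>0$ and $\tau\ge200$, and put $c_0=1/40000$. With probability at least $1-3e^{-\tau/96}$, for all $t\le T$ with $\gamma_t(\sigma)\le c_0\tau$ and all $\mathbf v$,*

$$\|Z_t\mathbf v\|_2^2\le28\big(Q_t(\mathbf v)+\kappa\sigma\|\mathbf v\|^2\big),\qquad Q_t(\mathbf v)\le144\|Z_t\mathbf v\|_2^2+c_0^{-1}\kappa\sigma\|\mathbf v\|^2 .$$

**Remark** The requirement $\tau=\Omega(\gamma_t)$ is necessary in general, and it cannot be replaced by a condition on the rank. The following construction is in the spirit of [16].

Take the Euclidean plane and $\sigma=1$. Let $A_t=I+\sum_{s\le t}\mathbf h_s\mathbf h_s^\top$, and let $\boldsymbol\phi_t=\sum_{s\le t}\zeta_s\mathbf h_s$ be the first row of $\sqrt\tau Z_t$, so the $\zeta_s$ are independent standard normals. Choose $\mathbf h_t$ with $\mathbf h_t^\top A_{t-1}^{-1}\mathbf h_t=1$ and $\mathbf h_t^\top A_{t-1}^{-1}\boldsymbol\phi_{t-1}=0$. Then $\gamma_t=t\log2$, and the Sherman–Morrison formula gives $\boldsymbol\phi_t^\top A_t^{-1}\boldsymbol\phi_t=\frac12\sum_{s\le t}\zeta_s^2$. So $\sup_{\mathbf v}\|Z_t\mathbf v\|_2^2/\mathbf v^\top A_t\mathbf v$ is at least of order $\gamma_t/\tau$ with high probability.

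**Remark** FD has no such guarantee in the $\ell_1$ geometry. Take $d=T$, and feed an FD sketch of size $\tau$ with blocks of $\tau$ orthonormal vectors. Each block consists of $\mathbf e_1$ followed by vectors with entries $O(d^{-1/2})$. FD subtracts its $\tau$-th eigenvalue, so its sketch is zero after every block. Yet $Q_T(\mathbf e_1)=T/\tau$, while $\Delta_1=O(1)$, and hence $\gamma_T(\sigma)=O(\log T)$ for a constant $\sigma$ by Lemma 1(b) below.

### 3.4 The original ADA-GP and ADA-DP methods

In the low-rank Euclidean case, we can also analyze the update rule of [23] itself, restricted to $\mathcal K$. Let $\mathbf a_t=\mathbf g_t$ for ADA-GP and $\mathbf a_t=\mathbf x_t$ for ADA-DP. With $S_t=\sum_{s\le t}\mathbf r_s\mathbf a_s^\top$ and $H_t=\sigma I+(S_t^\top S_t)^{1/2}$, the rule is

$$\boldsymbol\beta_{t+1}=\operatorname*{argmin}_{\boldsymbol\beta\in\mathcal K}\Big\{\eta\langle\mathbf g_t,\boldsymbol\beta\rangle+\tfrac12(\boldsymbol\beta-\boldsymbol\beta_t)^\top H_t(\boldsymbol\beta-\boldsymbol\beta_t)\Big\}.$$

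**Theorem 3** *Let the $\mathbf a_t$ be bounded and predictable, and let each $\mathbf g_t$ be a multiple of $\mathbf a_t$ with coefficient in $[-M,M]$. Put $A_t=\sum_{s\le t}\mathbf a_s\mathbf a_s^\top$. If $\operatorname{rank}A_T\le k$ almost surely and $\tau\ge2k+4$, then for every fixed $\boldsymbol\beta\in\mathcal K$ and all $\sigma,\eta>0$,*

$$\mathbb E R_T(\boldsymbol\beta)\le\frac{2\sigma D^2}\eta+\Big(\frac{9D^2}\eta+3\eta M^2\Big)\mathbb E\operatorname{tr}(A_T^{1/2}).$$

**Remark** Thus, in expectation and on a bounded domain, Theorem 1 of [23] needs neither its $\epsilon T^{3/2}$ term nor its independence assumption.

## 4 An example

We compare the guarantees on a regression problem over the unit $\ell_1$ ball. Let $d=T$ be a power of two. Let $\mathbf n_1,\dots,\mathbf n_T$ be the rows of an orthogonal Hadamard matrix, whose entries are $\pm T^{-1/2}$. For an unknown vector $\mathbf a$ with $\|\mathbf a\|_\infty=1$, set

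$$\mathbf x_t=\pm\mathbf a+\mathbf n_t,\qquad f_t(\boldsymbol\beta)=(\boldsymbol\beta^\top\mathbf x_t\pm3)^2,$$

where the adversary chooses all signs.

Whatever the learner does, $\mathbf g_t$ is a multiple of $\mathbf x_t$ with coefficient between $2$ and $10$ in absolute value. In the $\ell_1$ geometry we therefore have $L=O(1)$, $\Delta_1\le100e^2$ and $\alpha=1/100$. Corollary 1(iv) gives regret $O(\log T)$ with $\tau=O(\log^2T+\log(1/\delta))$.

On the other hand, the matrix of gradients is a rank-one perturbation of a matrix whose singular values are all at least $2$. Hence $\lambda_i(G_T)\ge4$ for all $i<T$, which gives Table 1. The table compares proved guarantees. It does not assert lower bounds on the realized regret of the other methods.

**Table 1** Guarantees on the example

| Method | Governing quantity | Order of the bound |
|---|---|---|
| ADA-FULL, ADA-DP, FTSL | $\operatorname{tr}(G_T^{1/2})$ | $\Omega(T)$ |
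| ONS or MetaGrad with FD | $\tau+\sqrt{\Omega_\tau}$ | $\Omega(\sqrt T)$ |
| ONS without sketching | $\min_\sigma\{\sigma+\log\det(I+G_T/\sigma)\}$ | $\Omega(\sqrt T)$ |
| $p$-norm mirror descent | $\sqrt{\kappa\Delta_0}$ | $\Omega(\sqrt T)$ |
| ADA-GPM | $\kappa+\log T+\sqrt{\kappa\Delta_1\log T}$ | $O(\log T)$ |

## 5 Conclusions and future work

A Gaussian sketch of the gradients supports second-order regret bounds for general convex losses, although the gradients depend on the sketch. Unlike FD, it lets the approximation error be measured in the dual norm of the problem, which can improve the guarantee by a polynomial factor.

Several limitations remain. Our absolute constants are large, and we report no experiments. ADA-GPM needs a bounded domain and a known gradient bound. Its running time matches that of ADA-DP up to logarithms, but exceeds the $O(\tau d)$ time of fast FD. Closing that gap, and extending Theorem 3 to full-rank gradients, are left open.

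## A Theoretical analysis

### A.1 Supporting results

We use two standard facts. Ville's inequality says that a nonnegative supermartingale starting at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$. The entropy inequality (see, e.g., [5]) says that for probability measures $\mathsf P,\mathsf P_0$ and any event $B$,

$$\mathsf P(B)\le\frac{\mathrm{KL}(\mathsf P\|\mathsf P_0)+\log2}{\log(1/\mathsf P_0(B))}. \tag{2}$$

The following lemmas are proved in Sect. A.6.

**Lemma 1** *(a) The function $\gamma_t(\sigma)$ is nonincreasing in $\sigma$, and $\gamma_t(\sigma/\mu)\le\mu\gamma_t(\sigma)$ for $\mu\ge1$. Moreover, $\Gamma(\sigma)\le2\Delta_0/\sigma$.*

*(b) If $\sigma>\Delta_k$, then $\Gamma(\sigma)\le6(k+1)\log(1+5\Delta_0/\sigma)+2$.*

*(c) For the Euclidean norm, $\Gamma(\sigma)\le(k+1)\log(1+\Delta_0/\sigma)+\Omega_k/\sigma$.*

Given real labels $Y_1,Y_2,\dots$, define

$$\mathcal L_t(\mathbf v)=\kappa\sigma\|\mathbf v\|^2+\sum_{s\le t}(Y_s-\langle\mathbf h_s,\mathbf v\rangle)^2.$$

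Let $\hat{\mathbf v}_t$ be its minimizer, and let $m_t=\langle\mathbf h_t,\hat{\mathbf v}_{t-1}\rangle$ be the resulting prediction of $Y_t$.

**Lemma 2** *For all labels, all $t$ and all $\mathbf v$,*

$$\sum_{s\le t}\frac{(Y_s-m_s)^2}{1+q_s}\le\mathcal L_t(\mathbf v).$$

In the next two lemmas, $\boldsymbol\xi_s=\sqrt\tau\,\mathbf r_s$, and both the vectors $\mathbf h_s$ and the real numbers $p_s$ are predictable.

**Lemma 3** *Fix $\mu>0$. With probability at least $1-e^{-\tau}$, for all $t$ and $\mathbf v$, writing $z_s=\langle\mathbf h_s,\mathbf v\rangle$,*

$$\Big\|\sum_{s\le t}(z_s-p_s)\boldsymbol\xi_s\Big\|_2\le\mu\Big(\sum_{s\le t}(z_s-p_s)^2+\kappa\sigma\|\mathbf v\|^2\Big)+\frac{\gamma_t(\sigma)+6\tau}\mu .$$

**Lemma 4** *With probability at least $1-e^{-\tau/48}$, we have $\|\sum_{s\le t}p_s\boldsymbol\xi_s\|_2\ge\tau/6$ for all $t$ such that $\tau/4\le\sum_{s\le t}p_s^2\le9\tau/4$.*

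### A.2 Proof of Theorem 1

Put $C_0=1+c_0^{-1}$ and $c=1/(48C_0)$. Taking $C$ large enough, we may assume $c\tau\ge2\kappa+\log(4N/\delta)$.

**A good event.** Fix an expert $(\sigma,\eta)$, and set $\mathbf y_0=0$ and $\mathbf w_0=0$. Its vectors $\mathbf h_t$ are predictable, and their information gain satisfies $\gamma_T(\sigma)\le\Gamma(\sigma)$. Also $|\nu_t|\le1/4$. Let $\ell_t=q_t/(1+q_t)$, computed with this $\sigma$. Then $\ell_t\le1$ and $\sum_t\ell_t\le\Gamma(\sigma)$.

Write $\langle\mathbf r_t,\mathbf y_{t-1}\rangle=\zeta_t\|\mathbf y_{t-1}\|_2/\sqrt\tau$, where $\zeta_t$ is conditionally standard normal. If $\mathbf y_{t-1}=0$, define $\zeta_t$ using any fixed direction. The conditional mean of $e^{\ell_t\zeta_t^2/4}$ is $(1-\ell_t/2)^{-1/2}\le e^{\ell_t/2}$. So with probability at least $1-e^{-c\tau}$,

$$\sum_t\ell_t\zeta_t^2\le2\sum_t\ell_t+4c\tau. \tag{3}$$

We also apply Theorem 2 to the vectors $\mathbf h_t$, with $\sigma/\kappa$ in place of $\sigma$. Both events hold for all experts with probability at least $1-4Ne^{-c\tau}\ge1-\delta$. The rest of the proof is deterministic.

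Consider an expert with $\Gamma(\sigma)\le c\tau/\kappa$. By Lemma 1(a), $\gamma_t(\sigma/\kappa)\le c\tau\le c_0\tau$ for all $t$. The definition of $q_t$ gives $\langle\mathbf h_t,\mathbf v\rangle^2\le\ell_t(Q_t(\mathbf v)+\sigma\|\mathbf v\|^2)$. Theorem 2 therefore yields, for all $t$ and $\mathbf v$,

$$\|Z_t\mathbf v\|_2^2\le28\big(Q_t(\mathbf v)+\sigma\|\mathbf v\|^2\big),\qquad\langle\mathbf h_t,\mathbf v\rangle^2\le C_0\ell_t\big(\|Z_t\mathbf v\|_2^2+\sigma\|\mathbf v\|^2\big). \tag{4}$$

**The potential of an expert.** Let $P_t=\Lambda_t(\mathbf y_t)$, so $P_0=0$. For all $\mathbf y$ and $\mathbf w$,

$$F_t(\mathbf w)=\|\mathbf y\|_2^2+2\langle\boldsymbol\theta_t-Z_t^\top\mathbf y,\mathbf w\rangle-\kappa\sigma\|\mathbf w\|^2-\|\mathbf y-Z_t\mathbf w\|_2^2. \tag{5}$$

Taking $\mathbf y=\mathbf y_t$, and using $0\in\mathcal C$ for the last inequality, we get

$$\max_{\mathcal C}F_t\le P_t\le F_t(\mathbf w_t)+1/T,\qquad\|\mathbf y_t\|_2^2\le P_t. \tag{6}$$

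To compare consecutive rounds, put

$$\mathbf v=\mathbf w_t-\mathbf w_{t-1},\qquad\mathbf e=\mathbf y_{t-1}-Z_{t-1}\mathbf w_{t-1},\qquad\rho_t=1-2\nu_t-\langle\mathbf r_t,\mathbf y_{t-1}\rangle.$$

Since $\mathbf w_{t-1}$ is a multiple of $(D,\mathbf u_t)$, we have $\langle\mathbf h_t,\mathbf w_{t-1}\rangle=0$. Hence $\mathbf y_{t-1}-Z_t\mathbf w_t=\mathbf e-Z_t\mathbf v$. Moreover,

$$\boldsymbol\theta_t-Z_t^\top\mathbf y_{t-1}=\boldsymbol\theta_{t-1}-Z_{t-1}^\top\mathbf y_{t-1}+\rho_t\mathbf h_t.$$

The point $\mathbf w_{t-1}$ maximizes the objective of its mirror step, which is $2\sigma$-strongly concave. So (5) with $\mathbf y=\mathbf y_{t-1}$ gives

$$\begin{aligned}F_t(\mathbf w_t)&\le P_{t-1}+2\rho_t\langle\mathbf h_t,\mathbf v\rangle-\sigma\|\mathbf v\|^2-\|\mathbf e-Z_t\mathbf v\|_2^2\\&\le P_{t-1}+2\rho_t\langle\mathbf h_t,\mathbf v\rangle-\tfrac12\big(\sigma\|\mathbf v\|^2+\|Z_t\mathbf v\|_2^2\big)+1/T\\&\le P_{t-1}+2C_0\ell_t\rho_t^2+1/T.\end{aligned}$$

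The second line uses $\|\mathbf e-Z_t\mathbf v\|_2^2\ge\frac12\|Z_t\mathbf v\|_2^2-\|\mathbf e\|_2^2$, and the third uses (4).

By (6), $\rho_t^2\le9/2+2\zeta_t^2P_{t-1}/\tau$. Let $P^*=\max_{t\le T}P_t$. Summing over the rounds and using (6) again,

$$P^*\le2+9C_0\Gamma(\sigma)+\frac{4C_0P^*}\tau\sum_t\ell_t\zeta_t^2 .$$

By (3) the last sum is at most $6c\tau$, so the last term is at most $P^*/2$. Thus

$$P^*\le\bar P:=4+18C_0\Gamma(\sigma).$$

It follows that $F_T(a\bar{\boldsymbol\beta})\le\bar P$ for all $a\ge0$ and $\boldsymbol\beta\in\mathcal K$. Optimizing over $a$, and then using (4) and $\|\bar{\boldsymbol\beta}\|^2\le2D^2$, gives

$$\langle\boldsymbol\theta_T,\bar{\boldsymbol\beta}\rangle\le\sqrt{\bar P\big(\|Z_T\bar{\boldsymbol\beta}\|_2^2+\kappa\sigma\|\bar{\boldsymbol\beta}\|^2\big)}\le\sqrt{28\bar PQ_T(\bar{\boldsymbol\beta})}+D\sqrt{58\kappa\sigma\bar P}. \tag{7}$$

**Combining the experts.** This step follows [21]. The choice of $\boldsymbol\beta_t$ ensures that $\sum\pi_t\nu_t=0$, where the sum is over the experts. Since $e^{\nu-\nu^2}\le1+\nu$ for $\nu\ge-1/2$, the total weight never increases. Hence every expert has $\sum_t(\nu_t-\nu_t^2)\le\log N$.

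Substituting $\eta\langle\mathbf g_t,\boldsymbol\beta_t-\boldsymbol\beta\rangle=\nu_t+\eta\langle\mathbf h_t,\bar{\boldsymbol\beta}\rangle$ yields the identity

$$\eta\widetilde R_T(\boldsymbol\beta)-\eta^2V_T(\boldsymbol\beta)=\sum_t(\nu_t-\nu_t^2)+\eta\langle\boldsymbol\theta_T,\bar{\boldsymbol\beta}\rangle-\eta^2Q_T(\bar{\boldsymbol\beta}).$$

Insert (7) and use $\eta\sqrt{28\bar PQ}-\eta^2Q\le7\bar P$. With $B=\log N+7\bar P$, we obtain

$$\widetilde R_T(\boldsymbol\beta)\le\eta V_T(\boldsymbol\beta)+B/\eta+D\sqrt{58\kappa\sigma\bar P}$$

for every $\eta$ in the grid.

The ideal value $\eta^*=\sqrt{B/V_T(\boldsymbol\beta)}$ is at least $1/(2LD\sqrt T)$, so it exceeds the smallest grid point. If $\eta^*\le1/(8LD)$, a grid point in $[\eta^*/2,\eta^*]$ makes the first two terms at most $3\sqrt{BV_T(\boldsymbol\beta)}$. Otherwise, $\eta=1/(8LD)$ makes them at most $16LDB$. This proves the theorem for $\sigma$ in the grid.

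For a general $\sigma\le2^JL^2$, round up to the grid. This at most doubles $\sigma$ and does not increase $\Gamma$. For larger $\sigma$, use the grid point $2^JL^2$, at which $\Gamma\le1\le c\tau/\kappa$ by Lemma 1(a). ∎

### A.3 Proof of Theorem 2

Write $\gamma_t=\gamma_t(\sigma)$. Apply Lemma 3 with $p_s=0$ and $\mu=1$. Whenever $\gamma_t\le\tau$, it gives

$$\sqrt\tau\|Z_t\mathbf v\|_2\le Q_t(\mathbf v)+\kappa\sigma\|\mathbf v\|^2+7\tau.$$

Optimizing over the scale of $\mathbf v$ proves the first inequality, with failure probability at most $e^{-\tau}$.

For the second inequality, we construct a random predictable sequence that does not depend on $\mathbf v$. We then show that a small change of measure brings it close to $(\langle\mathbf h_s,\mathbf v\rangle)_s$, for any relevant $\mathbf v$. This replaces a net over $\mathbf v$.

**The random sequence.** Let $\mathsf P_0$ be the standard Gaussian measure on $\mathbb R^T$. For $\omega\in\mathbb R^T$, define recursively

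$$Y_s=m_s+\sqrt{1+q_s}\,\omega_s,\qquad p_s=\frac{m_s+q_sY_s}{1+q_s},$$

where $m_s$ is computed from the earlier labels as in Lemma 2. For each fixed $\omega$, the sequence $(p_s)$ is predictable.

Call $\omega$ *bad* if this sequence violates the conclusion of Lemma 3 with $\mu=200$, or the conclusion of Lemma 4. By continuity it suffices to consider rational $\mathbf v$, so being bad is jointly measurable in $\omega$ and the outcome of the game. Each $\omega$ is bad with probability at most $2e^{-\tau/48}$. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-\tau/96}$,

$$\mathsf P_0(\text{bad})\le e^{-\tau/96}. \tag{8}$$

Fix an outcome satisfying (8). All $\mathbf h_s$, $q_s$ and $\boldsymbol\xi_s$ are now constants. Take $t$ with $\gamma_t\le c_0\tau$ and any $\mathbf v$. If $Q_t(\mathbf v)\le c_0^{-1}\kappa\sigma\|\mathbf v\|^2$, there is nothing to prove. Otherwise, rescale $\mathbf v$ so that, with $z_s=\langle\mathbf h_s,\mathbf v\rangle$,

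$$\sum_{s\le t}z_s^2=\tau,\qquad\kappa\sigma\|\mathbf v\|^2\le c_0\tau .$$

**The change of measure.** The map $\omega\mapsto Y$ is a bijection. Under $\mathsf P_0$, the conditional law of $Y_s$ given the earlier labels is $\mathcal N(m_s,1+q_s)$.

Define $\mathsf P$ by setting $Y_s=z_s+\varepsilon_s$ for $s\le t$, with independent standard normals $\varepsilon_s$, and leaving the later conditional laws unchanged. Taking expectations in Lemma 2 gives

$$\sum_{s\le t}\frac{\mathbb E_{\mathsf P}(m_s-z_s)^2+1}{1+q_s}=\mathbb E_{\mathsf P}\sum_{s\le t}\frac{(Y_s-m_s)^2}{1+q_s}\le\kappa\sigma\|\mathbf v\|^2+t. \tag{9}$$

This has two consequences. First,

$$\mathrm{KL}(\mathsf P\|\mathsf P_0)=\frac12\Big(\gamma_t+\mathbb E_{\mathsf P}\sum_{s\le t}\frac{(Y_s-m_s)^2}{1+q_s}-t\Big)\le c_0\tau .$$

Second, $p_s-z_s=(m_s-z_s+q_s\varepsilon_s)/(1+q_s)$, and $\varepsilon_s$ is independent of $m_s$. Using (9) and $q/(1+q)\le\log(1+q)$, we get

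$$\mathbb E_{\mathsf P}\sum_{s\le t}(p_s-z_s)^2\le\sum_{s\le t}\frac{\mathbb E_{\mathsf P}(m_s-z_s)^2+q_s}{1+q_s}\le\kappa\sigma\|\mathbf v\|^2+2\gamma_t\le3c_0\tau .$$

By (2) and (8), $\mathsf P(\text{bad})\le96(c_0+\tau^{-1}\log2)<1/2$. By Markov's inequality, $\sum_{s\le t}(p_s-z_s)^2\le6c_0\tau$ holds with $\mathsf P$-probability at least $1/2$. So some $\omega$ that is not bad satisfies this inequality.

For that $\omega$, the triangle inequality gives $\tau/4\le\sum_{s\le t}p_s^2\le9\tau/4$. The conclusions of Lemmas 4 and 3 then give

$$\sqrt\tau\|Z_t\mathbf v\|_2=\Big\|\sum_{s\le t}z_s\boldsymbol\xi_s\Big\|_2\ge\frac\tau6-200\cdot7c_0\tau-\frac{7\tau}{200}\ge\frac\tau{12}.$$

Hence $Q_t(\mathbf v)=\tau\le144\|Z_t\mathbf v\|_2^2$. ∎

### A.4 Proof of Theorem 3

The usual mirror descent inequality [7, Proposition 3], with $H_0=\sigma I$, gives

$$R_T(\boldsymbol\beta)\le\frac{2\sigma D^2}\eta+\frac1{2\eta}\sum_t(\boldsymbol\beta_t-\boldsymbol\beta)^\top(H_t-H_{t-1})(\boldsymbol\beta_t-\boldsymbol\beta)+\frac{\eta M^2}2\sum_t\mathbf a_t^\top H_t^{-1}\mathbf a_t. \tag{10}$$

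We charge both sums to the growth of the nuclear norm $n_t=\operatorname{tr}((S_t^\top S_t)^{1/2})$.

Let $\mathbb E_t$ denote expectation over $\mathbf r_t$ given the past. Write $S=S_{t-1}$, $\mathbf a=\mathbf a_t$ and $d_t=\mathbb E_tn_t-n_{t-1}$. Choose a $k$-dimensional subspace of $\mathbb R^\tau$ containing the columns of $S$. Split $\mathbf r_t=\mathbf r'+\mathbf r''$ into its independent components in this subspace and orthogonal to it. Then $\chi=\|\mathbf r''\|_2^2$ satisfies

$$\mathbb E_t\frac1\chi=\frac\tau{\tau-k-2}\le2,\qquad\mathbb E_t\min(1,\chi)\ge\frac1{\mathbb E_t\max(1,1/\chi)}\ge\frac13 .$$

**The first sum.** The function $\phi(x)=\operatorname{tr}((S^\top S+x\mathbf a\mathbf a^\top)^{1/2})-n_{t-1}$ is concave and nondecreasing, with $\phi(0)=0$. By convexity of the nuclear norm, averaging over $\mathbf r'$ gives $d_t\ge\mathbb E_t\phi(\chi)\ge\phi(1)/3$. The square root is operator concave and operator monotone, so

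$$\mathbb E_tH_t-H_{t-1}\preceq(S^\top S+\mathbf a\mathbf a^\top)^{1/2}-(S^\top S)^{1/2}\preceq\phi(1)I\preceq3d_tI.$$

**The second sum.** Let $S'=S+\mathbf r'\mathbf a^\top$, so that $S_t^\top S_t=S'^\top S'+\chi\mathbf a\mathbf a^\top$. Define

$$\psi(x)=\operatorname{tr}\big((S'^\top S'+x\mathbf a\mathbf a^\top)^{1/2}\big)-\operatorname{tr}\big((S'^\top S')^{1/2}\big).$$

Almost surely $\mathbf a$ lies in the range of $S_t^\top S_t$. Hence, by concavity, $\mathbf a^\top H_t^{-1}\mathbf a\le2\psi'(\chi)\le2\psi(\chi)/\chi$.

Given $\mathbf r'$, the variables $\psi(\chi)$ and $1/\chi$ are monotone in $\chi$ in opposite directions, so their covariance is nonpositive. Also, the expected nuclear norm of $S'$ is at least $n_{t-1}$. Therefore

$$\mathbb E_t\,\mathbf a^\top H_t^{-1}\mathbf a\le4\,\mathbb E_t\psi(\chi)\le4d_t.$$

Substituting both estimates in (10) gives

$$\mathbb ER_T(\boldsymbol\beta)\le2\sigma D^2/\eta+(6D^2/\eta+2\eta M^2)\,\mathbb En_T.$$

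**The final nuclear norm.** Let $U_t=\operatorname{tr}(S_t(A_t^{1/2})^\dagger S_t^\top)$. The rows of $S_{t-1}$ lie in the range of $A_{t-1}$, and $A_{t-1}\preceq A_t$. So $\mathbb E_tU_t\le U_{t-1}+\mathbf a_t^\top(A_t^{1/2})^\dagger\mathbf a_t$.

Lemma 10 of [7] states that $\sum_t\mathbf a_t^\top(A_t^{1/2})^\dagger\mathbf a_t\le2\operatorname{tr}(A_T^{1/2})$. Hence $\mathbb EU_T\le2\,\mathbb E\operatorname{tr}(A_T^{1/2})$. The Cauchy–Schwarz inequality gives first $n_T^2\le U_T\operatorname{tr}(A_T^{1/2})$ and then $\mathbb En_T\le\sqrt2\,\mathbb E\operatorname{tr}(A_T^{1/2})$. The theorem follows. ∎

### A.5 Proof of Corollary 1

Recall that $\Delta_0\le L^2T$. For (i), take $\sigma=L^2+\Delta_k$ and use Lemma 1(b). For (ii), take $\sigma=L^2+\Omega_k/(k\log T)$ and use Lemma 1(c). In both cases $\Gamma(\sigma)=O(k\log T)$, so $\sigma$ is admissible when $C'$ is large enough.

For (iii), take $\sigma=L^2+\Delta_0$. Then $\Gamma(\sigma)\le2\le c\tau/\kappa$, and $V_T(\boldsymbol\beta)\le4D^2\Delta_0$.

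For (iv), use $R_T\le\widetilde R_T-\alpha V_T$ and $\sqrt{bV}-\alpha V\le b/(4\alpha)$. ∎

### A.6 Proofs of the lemmas

**Proof of Lemma 1.** (a) Monotonicity is clear. Dividing $\sigma$ by $\mu$ multiplies each $q_t$ by at most $\mu$, and $\log(1+\mu q)\le\mu\log(1+q)$. Finally, $q_t\le\|\mathbf h_t\|_*^2/\sigma\le2\|\mathbf g_t\|_*^2/\sigma$.

(b) We may assume $\Delta_0>0$. Choose a subspace of dimension at most $k$ whose nearest points $\mathbf a_t$ to $\mathbf g_t$ satisfy $\sum_t\|\mathbf g_t-\mathbf a_t\|_*^2\le\sigma$. Then $\|\mathbf a_t\|_*\le2\|\mathbf g_t\|_*$. Put

$$\hat{\mathbf h}_t=(b_t,-\mathbf a_t),\qquad A_t=\sum_{s\le t}\hat{\mathbf h}_s\hat{\mathbf h}_s^\top,\qquad M_t=\frac\sigma{5\Delta_0}A_T+A_t .$$

We have $\mathbf v^\top A_T\mathbf v\le5\Delta_0\|\mathbf v\|^2$ and $\mathbf v^\top A_t\mathbf v\le2Q_t(\mathbf v)+2\sigma\|\mathbf v\|^2$. Thus $\mathbf v^\top M_t\mathbf v\le3(\sigma\|\mathbf v\|^2+Q_t(\mathbf v))$.

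All the $M_t$ have the same range. It contains every $\hat{\mathbf h}_t$ and has dimension at most $k+1$. With $\hat q_t=\hat{\mathbf h}_t^\top M_{t-1}^\dagger\hat{\mathbf h}_t$, we get

$$\langle\mathbf h_t,\mathbf v\rangle^2\le2\hat q_t\,\mathbf v^\top M_{t-1}\mathbf v+2\|\mathbf g_t-\mathbf a_t\|_*^2\|\mathbf v\|^2.$$

So $q_t\le6\hat q_t+2\|\mathbf g_t-\mathbf a_t\|_*^2/\sigma$, and hence $\gamma_T(\sigma)\le6\sum_t\log(1+\hat q_t)+2$. Taking determinants on the common range,

$$\sum_t\log(1+\hat q_t)=\log\frac{\det M_T}{\det M_0}\le(k+1)\log(1+5\Delta_0/\sigma).$$

(c) The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. Hence

$$\gamma_T(\sigma)\le\log(1+\Delta_0/\sigma)+\sum_i\log(1+\lambda_i(G_T)/\sigma).$$

Use $\lambda_i(G_T)\le\Delta_0$ for $i\le k$, and $\log(1+x)\le x$ for $i>k$. ∎

**Proof of Lemma 2.** By strong convexity,

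$$\mathcal L_{t-1}(\mathbf v)\ge\min\mathcal L_{t-1}+\sigma\|\mathbf v-\hat{\mathbf v}_{t-1}\|^2+Q_{t-1}(\mathbf v-\hat{\mathbf v}_{t-1}).$$

Let $z=\langle\mathbf h_t,\mathbf v\rangle$. If $q_t>0$, it follows that

$$\mathcal L_t(\mathbf v)-\min\mathcal L_{t-1}\ge\frac{(z-m_t)^2}{q_t}+(Y_t-z)^2\ge\frac{(Y_t-m_t)^2}{1+q_t}.$$

If $q_t=0$, then $\mathbf h_t=0$ and the same conclusion is immediate. Minimize over $\mathbf v$ and sum over the rounds. ∎

**Proof of Lemma 3.** Fix a unit vector $\mathbf n\in\mathbb R^\tau$. Put $\zeta_s=\langle\mathbf n,\boldsymbol\xi_s\rangle$ and use the labels $Y_s=\mu p_s+\zeta_s$. Define

$$K_t=\prod_{s\le t}(1+q_s)^{-1/2}\exp\Big(\frac{\zeta_s^2}2-\frac{(Y_s-m_s)^2}{2(1+q_s)}\Big).$$

Each factor is the ratio of the $\mathcal N(m_s,1+q_s)$ density to the true conditional density of $Y_s$. So $K_t$ is a martingale with mean one. Lemma 2, applied at the point $\mu\mathbf v$, gives for all $t$ and $\mathbf v$

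$$2\mu\sum_{s\le t}(z_s-p_s)\zeta_s\le\mu^2\Big(\sum_{s\le t}(z_s-p_s)^2+\kappa\sigma\|\mathbf v\|^2\Big)+\gamma_t(\sigma)+2\log K_t .$$

Let $\mathbf n$ range over a $1/2$-net of the unit sphere with at most $5^\tau$ points. By Ville's inequality, $\log K_t\le3\tau$ for all $t$ and all net points, except with probability $5^\tau e^{-3\tau}\le e^{-\tau}$. The claim follows from $\|\mathbf x\|_2\le2\max_{\mathbf n}\langle\mathbf n,\mathbf x\rangle$. ∎

**Proof of Lemma 4.** Let $\mathbf b_t=\sum_{s\le t}p_s\boldsymbol\xi_s$ and $a_t=3\tau-\sum_{s\le t}p_s^2$. Define

$$K_t=(3\tau/a_t)^{\tau/2}\exp\big(-\|\mathbf b_t\|_2^2/(2a_t)\big)$$

if $a_t>0$, and $K_t=0$ otherwise. Up to a constant factor, $K_t$ is the $\mathcal N(0,a_tI)$ density at $\mathbf b_t$. Variances add under Gaussian convolution, so $K_t$ is a nonnegative supermartingale with $K_0=1$.

By Ville's inequality, $K_t\le e^{\tau/48}$ for all $t$, except with probability $e^{-\tau/48}$. At the times in question, $a_t\ge3\tau/4$ and $\log(3\tau/a_t)\ge1/12$. Therefore

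$$\|\mathbf b_t\|_2^2\ge2a_t\Big(\frac\tau{24}-\frac\tau{48}\Big)\ge\frac{\tau^2}{32}\ge\Big(\frac\tau6\Big)^2. \qquad ∎$$
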